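# The Height of the Double Descent Peak under Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Double descent is the rise and fall of the test loss around the model size at which the training data can first be fitted. For the squared loss, the peak is known to occur for every non-degenerate feature map. For cross-entropy, the existing support comes from Gaussian-type models and from a Hessian-based argument that rests on experiments. We determine, up to absolute constants, how high the cross-entropy peak must be. Consider $n$ samples with Bayes error $\eta$, and any classifier whose logits are linear in $p=(1+\delta)\eta n$ parameters. For small $\delta$ and $u$, we show that with high probability every parameter with training loss at most $u\eta$ has population loss at least of order $\eta\log(1/u)/(\delta+u)$. The bound is non-asymptotic and needs no assumption on the features, and we construct models that attain it. In particular, a vanishing Hessian contributes only a logarithm to the peak, while the distance to the threshold contributes a pole.

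## 1 Introduction

Double descent (Belkin et al., 2019) is best understood for least squares. There, Holzmüller (2021) showed that interpolating $n$ labels of noise variance $\sigma^2$ with $p\ge n$ features costs an expected excess risk of at least $\sigma^2n/(p+1-n)$, for any non-degenerate features. No design of the features can remove this pole.

Singh et al. (2022) asked how the loss function changes the picture. They bound the population risk from below by a quantity inversely proportional to the smallest non-zero eigenvalue of the Hessian. For cross-entropy, they observe that the Hessian collapses near the interpolation threshold, and infer that the risk diverges. However, the numerator of their bound contains the gradient of the loss with respect to the logits, which can collapse as well. The argument therefore gives neither a proof of divergence nor a rate. They leave open a better characterization of the cross-entropy case, along with non-asymptotic results.

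We address both questions for models whose logits are linear in the trained parameters. This class contains linearized networks. It also contains networks with a frozen hidden layer, which are the examples for which Singh et al. verify their assumptions analytically. Near the threshold, the best possible distribution-free lower bound turns out to be

$$
\text{population loss}\;\asymp\;\eta\,\frac{\log(1/u)}{\delta+u},\qquad \delta=\frac{p}{\eta n}-1,\qquad u=\frac{\text{training loss}}{\eta}. \tag{1}
$$

The proofs for regression use the closed form of least squares, which has no counterpart here. Instead, we exchange *random* labels on the whole sample for *worst-case* labels on a random half of it. We then read off a hard labelling from a linear dependency among the features.

**Contributions**

- Section 3: We reduce lower bounds on the population risk to the existence of certain linear dependencies.
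- Section 4: We construct these dependencies for arbitrary features and obtain the lower bound in (1). We also give a margin version with an explicit constant, show that (1) is attained, and deduce the correct dependence on the Hessian.
- Section 5: We bound the peak at a model's own interpolation threshold, wherever it lies, in terms of the training error just beyond it.

## 2 Setup and background

The training set $S$ consists of $n$ i.i.d. samples $(x_i,y_i)$ with labels in $[K]$, $K\ge2$. The logits are $f_\theta(x)_k=\langle\theta,\Phi_k(x)\rangle$, where $\theta\in\mathbb R^p$ and the measurable maps $\Phi_k$ do not depend on $S$. A fixed offset can be included at the cost of one parameter. The loss and the margin of a sample are

$$
\ell=\log\sum_k e^{f_\theta(x)_k-f_\theta(x)_y},\qquad m=f_\theta(x)_y-\max_{k\ne y}f_\theta(x)_k .
$$

We write $\ell_i(\theta)$ and $m_i(\theta)$ for their values on sample $i$. The training loss is $\mathcal L_S(\theta)=\frac1n\sum_i\ell_i(\theta)$ and the population risk is $\mathcal L(\theta)=\mathbb E\,\ell$. With $\psi(t)=\log(1+e^{-t})$, we have

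$$
\psi(m)\le\ell,\qquad \max\{-t,0\}\le\psi(t)\le e^{-t}.
$$

Let $\pi_k(x)=\mathbb P(y=k\mid x)$. We measure label noise by

$$
\eta=\mathbb E\min\Big\{\tfrac12,\;1-\max_k\pi_k(x)\Big\},
$$

and assume $\eta>0$ in Sections 3 and 4. This is the Bayes error whenever the most likely class always has probability at least $1/2$, and in particular when $K=2$. A *$q$-random subset* contains each index independently with probability $q$.

### 2.1 Shattering: a short primer

A family $\mathcal F\subseteq\{\pm1\}^J$ *shatters* $I\subseteq J$ if every sign pattern on $I$ is the restriction of a member of $\mathcal F$.

**Lemma 1** (Pajor, 1985). *A family $\mathcal F$ shatters at least $|\mathcal F|$ subsets of $J$.*

Thus a uniformly random subset is at least as likely to be shattered as a uniformly random sign vector is to lie in $\mathcal F$. We will apply this to sign patterns that are realized with both a small training loss and a small test loss.

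Recall also the theorem of Cover (1965). A random binary labelling of $n$ points in general position in $\mathbb R^p$ is linearly separable with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le p-1)$. For random binary labels, the interpolation threshold is therefore $p=n/2=\eta n$.

## 3 Reduction of the population risk

We first isolate the part of the labels that is pure noise. All proofs are in Appendix A.

**Lemma 2.** *A sample can be generated so that, on an event of probability $2\eta$, its label is chosen between two distinct classes $k,k'$ by a fair coin independent of $(x,k,k')$. Let $Q$ be the law of $z=\Phi_k(x)-\Phi_{k'}(x)$ given this event. Then*

$$
\mathcal L(\theta)\ge\eta R(\theta),\qquad\text{where } R(\theta):=\mathbb E_{z\sim Q}|\langle\theta,z\rangle| .
$$

It now suffices to show that fitting the training set forces $R$ to be large.

> **Proposition 3.** *Let $\varphi:\mathbb R\to[0,\infty)$ be non-increasing, and let $U\ge0$, $B>0$, $s>1$ and $q\in(0,1)$. Draw $z_1,\dots,z_N$ i.i.d. from $Q$, and an independent $q$-random subset $T\subseteq[N]$. Call $v\in\mathbb R^N$ a certificate if $\sum_iv_iz_i=0$, if $|v_j|\le1$ for all $j\in T$, and if*
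> $$\sum_{i\notin T}|v_i|\,t_i>sqNB\quad\text{for all real }(t_i)\text{ with }\sum_{i\notin T}\varphi(t_i)\le U .$$
> *Then, with a binomial variable independent of $T$,*
> $$\mathbb P\Big(\exists\theta:\sum_{i=1}^n\varphi(m_i(\theta))\le U,\ R(\theta)\le B\Big)\le\frac{s}{s-1}\Big[\mathbb P(\text{no certificate exists})+\mathbb P\big(\mathrm{Bin}(n,\eta)<N-|T|\big)\Big].$$

**Remark.** No labels appear on the right-hand side. The set $T$ acts as a small test set. A certificate is a linear dependency that is bounded on the test points and has large total weight on the training points.

## 4 Lower bound on the population risk

### 4.1 Lower bound

For arbitrary features, a dependency may be concentrated on a few points, so certificates have to be chosen with care. We work with cones, since this will be needed in Section 5.

For $v\in(\mathbb R^d)^N$, let $|v_i|$ be the $\ell_1$ norm of its $i$-th block. Let $\Lambda\subseteq(\mathbb R^d)^N$ be either a linear subspace or a closed convex cone inside the non-negative orthant. For $D>0$, call $\Lambda$ *$D$-rich* if, for every $F\subseteq[N]$ with $|F|<D$, some non-zero element of $\Lambda$ vanishes on $F$. When $d=1$, every subspace of dimension at least $D$ is $D$-rich.

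**Lemma 4.** *Let $\Lambda$ be $D$-rich and $M>1$. To every $T\subseteq[N]$ one can assign $v\in\Lambda$, with $|v_j|\le1$ on $T$ and $|v_i|\le M$ everywhere, such that the counts*

$$
a=\#\{j\in T:|v_j|=1\},\quad b=\#\{i\notin T:|v_i|\ge1\},\quad b_M=\#\{i\notin T:|v_i|=M\}
$$

*have two properties. First, $a+b_M\ge D$. Second, if $T$ is $q$-random and $0<q<q'<1$, then for all $a_0,b_0\ge0$,*

$$
\mathbb P(a\ge a_0,\ b\le b_0)\le\Big(\frac q{q'}\Big)^{a_0}\Big(\frac{1-q}{1-q'}\Big)^{b_0}. \tag{2}
$$

Roughly speaking, each test point at which $v$ reaches its cap comes with about $1/q$ training points at which $v$ is at least as large. This factor $1/q$ produces the pole. For cross-entropy, we use the lemma in the following form.

**Lemma 5.** *Let $\Lambda$ be $D$-rich, $0<q\le1/4$ and $0<U\le D/16$. With probability at least $1-e^{-D/11}$ over a $q$-random $T$, there is $v\in\Lambda$ with $|v_j|\le1$ on $T$ such that*

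$$
\sum_{i\notin T}|v_i|\,t_i\ge\frac{D}{10q}\log\frac{D}{16qU}\quad\text{for all real }(t_i)\text{ with }\sum_{i\notin T}\psi(t_i)\le U .
$$

Combining this with Proposition 3 gives the main result.

> **Theorem 6.** *Let $0<8u\le\varepsilon\le1/24$ and $p\le(1+\varepsilon)\eta n$. With probability at least $1-6e^{-\varepsilon^2\eta n/2}$, every $\theta$ with $\mathcal L_S(\theta)\le u\eta$ satisfies*
> $$\mathcal L(\theta)\ \ge\ \frac{\eta}{2000}\cdot\frac{\log(1/u)}{\varepsilon}.$$

Choosing $\varepsilon=\max\{\delta,8u\}$ gives the lower bound in (1). No moment, rank or independence condition is placed on the features, and the constants do not depend on $K$. Because the statement covers all $\theta$ at once, it applies to any optimizer, regularizer or stopping rule.

### 4.2 Double descent behaviour

The constant in Theorem 6 is not optimized. If the fit is measured by the smallest margin, the same method gives a much better constant, at every distance from the pole.

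> **Theorem 7.** *Fix $\delta>0$ and $0<c<1/4$, and let $p\le(1+\delta)\eta n$. With probability tending to one as $\eta n\to\infty$, uniformly over distributions and feature maps, every $\theta$ satisfies*
> $$\mathcal L(\theta)\ \ge\ \eta R(\theta)\ \ge\ \frac{c\,\eta}{\delta}\,\min_i m_i(\theta).$$

**Takeaways.** Consider random binary labels, so that $\eta=1/2$.

(a) By Cover's theorem, the pole lies at the true interpolation threshold of *every* feature map in general position. None of them avoids the peak.

(b) At $p=n/2$, take $\varepsilon=t/\sqrt n$ in Theorem 6. With probability at least $1-6e^{-t^2/4}$, any fit with $u\le\varepsilon/8$ has loss at least $\sqrt n\log(1/u)/(4000t)$.

(c) If $\mathbb E\,zz^\top=I$, then $R(\theta)\le\|\theta\|_2$. Hence the maximum margin at $p=(1+\delta)n/2$ is at most $4\delta+o(1)$ for every isotropic distribution. For Gaussian features, the limiting margin $\kappa$ solves $\mathbb E(\kappa+G)_+^2=p/n$ with $G$ standard normal (Gardner, 1988; Shcherbina & Tirozzi, 2003). This gives $\kappa\sim\sqrt{\pi/8}\,\delta$. Near capacity, Gardner's margin is therefore optimal up to a constant factor, and the constant $1/4$ in Theorem 7 cannot be raised above $4/\pi$.

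### 4.3 Tightness and the role of the Hessian

Theorem 6 has the right joint dependence on $\eta$, $\delta$ and $u$.

> **Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $0<\eta\le1/2$, $u>0$ and $p=(1+\delta)\eta n$ with $\delta\ge0$. Suppose that $\varepsilon:=\max\{\delta,8u\}\le1/24$. Then there are a distribution with Bayes error $\eta$ and a feature map such that, with probability at least $1-Ce^{-c\varepsilon^2\eta n}$, some $\theta$ satisfies*
> $$\mathcal L_S(\theta)\le u\eta\qquad\text{and}\qquad\mathcal L(\theta)\le C\eta\,\frac{\log(1/u)}{\varepsilon}.$$

We can now quantify the effect of a collapsing Hessian. Let $\hat\pi_i$ be the vector of predicted probabilities on sample $i$, and let $\Phi(x)$ have columns $\Phi_k(x)$. The Hessian of $\mathcal L_S$ is

$$
\frac1n\sum_i\Phi(x_i)\big[\operatorname{diag}(\hat\pi_i)-\hat\pi_i\hat\pi_i^\top\big]\Phi(x_i)^\top .
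$$

Singh et al. attribute its collapse to the matrices in brackets. We measure these by their normalized trace, $h(\theta)=\frac1{\eta n}\sum_i(1-\|\hat\pi_i\|_2^2)$. Say that $\theta$ *interpolates* if it gives each training label probability at least $1/2$.

> **Corollary 9.** *Let $p=(1+\delta)\eta n$ and $0<16h\le\delta\le1/24$. For absolute constants $c,C>0$, each of the following holds with probability at least $1-Ce^{-c\delta^2\eta n}$.*
>
> *(i) In any model, every interpolating $\theta$ with $h(\theta)\le h$ has $\mathcal L(\theta)\ge c\,\eta\log(1/h)/\delta$.*
>
> *(ii) In some model, an interpolating $\theta$ with $h(\theta)\le h$ has $\mathcal L(\theta)\le C\eta\log(1/h)/\delta$.*

So a vanishing Hessian does force the risk to diverge, as Singh et al. suggested, but only logarithmically. No inverse power of $h$ is a valid lower bound.

## 5 The case of an arbitrary threshold

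When the labels carry signal, a particular model may lose the ability to interpolate before $n$ reaches $p/\eta$. Theorem 6 is then vacuous near its pole. The next result applies at any location and needs no assumption on the noise.

> **Theorem 10.** *Let $0<\varepsilon\le1/8$, let $N=(1+\varepsilon)n$ be an integer, and let $0<16w\le\rho\le1$. Suppose that, with probability at least $1-\beta$ over $N$ i.i.d. samples, every $\theta$ has non-positive margin on at least $\rho N$ of them. Then, with probability at least $1-2\beta-2e^{-\rho n/11}-2e^{-\varepsilon n/4}$ over $S$, every $\theta$ with $\mathcal L_S(\theta)\le w$ satisfies*
> $$\mathcal L(\theta)\ \ge\ \frac{\rho}{100\,\varepsilon^2}\,\log\frac{\rho}{32\,\varepsilon w}.$$

To use it, place $n$ and $N$ on opposite sides of the model's threshold. The training *error* on the under-parameterized side then bounds the test *loss* on the over-parameterized side. The prefactor diverges whenever $\rho/\varepsilon^2\to\infty$. A linear onset, $\rho\asymp\varepsilon$, again gives the rate $\log(1/w)/\varepsilon$.

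**Remark.** For random labels and arbitrary features, Cover's count and a union bound over the misclassified points give only $\rho\gtrsim\varepsilon^2/\log(1/\varepsilon)$. This is too weak to produce a pole, which is why Theorem 6 goes through Lemma 1.

## 6 Discussion

**Summary.** For logits linear in the parameters, we found the optimal distribution-free order of the cross-entropy peak. It is a simple pole in the distance to the threshold, cut off by the training loss and multiplied by the logarithm of its inverse.

**Related theoretical work.** The closest distribution-free results concern the squared loss. Besides Holzmüller (2021), Ghosh & Belkin (2022) prove a trade-off between training loss, test loss and model size. Their general bound has no pole, and their analysis at the peak assumes a Marchenko–Pastur spectrum.

For classification, precise asymptotics are known for Gaussian features (Gardner, 1988; Deng et al., 2019; Montanari et al., 2025) and for models that behave like them (Montanari et al., 2023). Using replica theory with Gaussian features, Kim (2026) predicts that the logistic test loss near the threshold is a logarithm of the inverse ridge penalty, divided by a quantity that vanishes at the threshold. This agrees in form with (1). We know of no earlier lower bound with a pole for classification with arbitrary features.

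Lemma 4 adapts the random sampling technique of Clarkson & Shor (1989) and Gärtner & Welzl (2001). Related links between active and violated constraints appear in Campi & Garatti (2023). The Gaussian margin estimate inside Theorem 8 is a standard use of Gordon's inequality, as in Stojnic (2013).

**Limitations and open directions.**

(a) Linearity cannot simply be dropped from Theorem 6. For random binary labels, the network $a\tanh\langle\theta,z\rangle$ separates exactly the same samples as $\langle\theta,z\rangle$. Take $a=\log(4/u)$ and scale up a separating $\theta$. Then $\mathcal L_S\le u/2$ and $\mathcal L\le\log(8/u)$, with no pole. A theorem for fully trained networks must therefore use the architecture or the training algorithm.

(b) Our bounds concern parameters with small training loss. They do not describe the unregularized minimizer on the under-parameterized side when its training loss is large.

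(c) As $\delta\to0$, the best constant in Theorem 7 lies between $1/4$ and $4/\pi$. We do not know whether Gaussian features are exactly optimal.

## A Omitted proofs

Throughout, $\mu=\eta n$.

### A.1 Reduction of the population risk

**Proof of Lemma 2.** Draw $x$, and distinguish two cases.

- Suppose some class $k$ has $\pi_k(x)\ge1/2$. Select the pair $(k,k')$ with probability $2\pi_{k'}(x)$, for each $k'\ne k$. With the remaining probability, select no pair and output the label $k$.
- Otherwise, divide a circle of length one into half-open arcs of lengths $\pi_1(x),\dots,\pi_K(x)$. Select the classes of a uniform point and of its antipode. They differ because every arc is shorter than $1/2$.

If a pair was selected, choose one of its two classes by a fair coin. In both cases the label has law $\pi(x)$, and a pair is selected with overall probability $2\eta$.

Write $\sigma=1$ if the coin chooses $k$ and $\sigma=-1$ otherwise. Then $m\le\sigma\langle\theta,z\rangle$, so $\ell\ge\psi(\sigma\langle\theta,z\rangle)$. Averaging over the coin and using $\psi(t)+\psi(-t)\ge|t|$ gives $\mathcal L\ge\eta R$. ∎

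**Proof of Proposition 3.** Generate $S$ as in Lemma 2, and let $J\subseteq[n]$ index the samples labelled by a coin. Given $J$, their vectors $(\bar z_i)_{i\in J}$ are i.i.d. from $Q$, and their signs $\sigma\in\{\pm1\}^J$ are uniform and independent of these vectors. Independently, draw $T$ and vectors $z_j\sim Q$ for $j\in T$. Define

$$
\Theta=\Big\{\theta:\sum_{j\in T}|\langle\theta,z_j\rangle|\le sqNB\Big\},
$$

$$
\mathcal F=\Big\{\sigma'\in\{\pm1\}^J:\ \exists\theta\in\Theta,\ \sum_{i\in J}\varphi(\sigma'_i\langle\theta,\bar z_i\rangle)\le U\Big\}.
$$

The family $\mathcal F$ does not depend on $\sigma$.

Let $\mathcal E$ be the event whose probability we want to bound. Condition on a training set in $\mathcal E$, and fix a witness $\theta$. Since $R(\theta)\le B$, Markov's inequality gives $\theta\in\Theta$ with probability at least $1-1/s$. In that case $\sigma\in\mathcal F$, because $m_i(\theta)\le\sigma_i\langle\theta,\bar z_i\rangle$ and $\varphi$ is non-negative and non-increasing. Let $I$ be a uniformly random subset of $J$. By Lemma 1,

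$$
(1-1/s)\,\mathbb P(\mathcal E)\le\mathbb P(\sigma\in\mathcal F)=\mathbb E\big[2^{-|J|}|\mathcal F|\big]\le\mathbb P(\mathcal F\text{ shatters }I). \tag{3}
$$

Note that $|I|\sim\mathrm{Bin}(n,\eta)$, independently of $T$.

Now define $(z_i)_{i\notin T}$ by listing the vectors $(\bar z_i)_{i\in I}$ in order, and using fresh draws from $Q$ if they run out. Given $(J,I,T)$, the vectors $z_1,\dots,z_N$ are i.i.d. from $Q$. They therefore have the law required in the statement.

Suppose that $\mathcal F$ shatters $I$, that $|I|\ge N-|T|$, and that a certificate $v$ exists. Set $\operatorname{sign}(0)=1$. By shattering, there is $\theta\in\Theta$ for which the numbers $t_i=\operatorname{sign}(v_i)\langle\theta,z_i\rangle$ satisfy $\sum_{i\notin T}\varphi(t_i)\le U$. Then

$$
sqNB<\sum_{i\notin T}|v_i|t_i=\sum_{i\notin T}v_i\langle\theta,z_i\rangle=-\sum_{j\in T}v_j\langle\theta,z_j\rangle\le sqNB,
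$$

a contradiction. So shattering implies that $|I|<N-|T|$ or that no certificate exists. Substituting this into (3) completes the proof. ∎

### A.2 Construction of certificates

**Proof of Lemma 4.** The set

$$
C_T=\{v\in\Lambda:\ |v_i|\le M\text{ for all }i,\ \ |v_j|\le1\text{ for all }j\in T\}
$$

is compact and convex, and contains $0$. Let $v(T)$ be its lexicographically largest element.

Let $F$ be the set of the $a+b_M$ indices at which $v(T)$ reaches its cap. If $|F|<D$, some non-zero $v'\in\Lambda$ vanishes on $F$. We may take $v'$ lexicographically positive: in a subspace we can change its sign, and in the orthant this is automatic. For small $\tau>0$, the vector $v(T)+\tau v'$ then lies in $C_T$, contradicting maximality. Hence $a+b_M\ge D$.

For (2), put $A(T)=\{i:|v(T)_i|\ge1\}$, and suppose that $T'\cap A(T)=T\cap A(T)$. The constraints in which $C_T$ and $C_{T'}$ differ are all strictly satisfied at $v(T)$. So the two sets coincide in a neighbourhood of $v(T)$. If $C_{T'}$ had a lexicographically larger element, the segment towards it would contain larger elements inside this neighbourhood, and hence in $C_T$. Thus $v(T')=v(T)$ and $A(T')=A(T)$.

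It follows that the classes $\{T':T'\cap A(T)=T\cap A(T)\}$ partition the subsets of $[N]$. The counts $a=|A(T)\cap T|$ and $b=|A(T)\setminus T|$ are constant on each class. At rate $q$, a class has probability

$$
q^a(1-q)^b=\Big(\frac q{q'}\Big)^a\Big(\frac{1-q}{1-q'}\Big)^b\cdot(q')^a(1-q')^b .
$$

The last product is the probability of the same class at rate $q'$, so these products sum to one. Summing over the classes with $a\ge a_0$ and $b\le b_0$ gives (2). ∎

**Proof of Lemma 5.** Let $\gamma=\log\frac{D}{16qU}$, so that $\gamma\ge\log4>1$. Apply Lemma 4 with $M=\gamma/(4q)>1$ and $q'=2q$. Since $(1-q)/(1-2q)\le e^{2q}$,

$$
\mathbb P\Big(a\ge\frac D2,\ b\le\frac D{8q}\Big)\le2^{-D/2}e^{D/4}\le e^{-D/11}.
$$

Outside this event, either $b\ge D/(8q)$ or $b_M\ge D/2$.

Let $\sum_{i\notin T}\psi(t_i)\le U$, and write $t_\pm=\max\{\pm t,0\}$. The negative parts satisfy

$$
\sum_{i\notin T}|v_i|(t_i)_-\le MU\le\frac{\gamma D}{64q}.
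$$

For the positive parts, take any set $G\subseteq[N]\setminus T$ with $|G|\ge U$, and let $\bar t$ be the mean of $t_i$ over $G$. Jensen's inequality gives $\psi(\bar t)\le U/|G|\le1$. Hence $e^{-\bar t}\le e^{U/|G|}-1\le2U/|G|$, and

$$
\sum_{i\in G}(t_i)_+\ge|G|\log\frac{|G|}{2U}. \tag{4}
$$

- If $b\ge D/(8q)$, apply (4) to $G=\{i\notin T:|v_i|\ge1\}$. This gives $\sum_{i\notin T}|v_i|(t_i)_+\ge\gamma D/(8q)$.
- If $b_M\ge D/2$, apply (4) to $G=\{i\notin T:|v_i|=M\}$. This gives $\sum_{i\notin T}|v_i|(t_i)_+\ge M\frac D2\log4\ge\gamma D/(8q)$.

The claim follows from $\frac18-\frac1{64}>\frac1{10}$. ∎

### A.3 Lower bounds on the population risk

In the next two proofs, $\Lambda=\{v\in\mathbb R^N:\sum_iv_iz_i=0\}$. This subspace has dimension at least $N-p$ and is independent of $T$.

**Proof of Theorem 6.** We may assume $\varepsilon^2\mu\ge1$, since otherwise the probability bound is trivial. In particular $\varepsilon\mu\ge24$. Apply Proposition 3 with

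$$
\varphi=\psi,\quad U=u\mu,\quad s=2,\quad q=6\varepsilon,\quad N=\lceil(1+3\varepsilon)\mu\rceil,\quad B=\frac{\log(1/u)}{2000\,\varepsilon}.
$$

The subspace $\Lambda$ is $D$-rich for $D=2\varepsilon\mu$, and we have $q\le1/4$ and $U\le D/16$. The lower bound in Lemma 5 equals

$$
\frac\mu{30}\log\frac1{48u}\ge\frac\mu{120}\log\frac1u,
$$

where we used $u\le1/192$. On the other hand, $qN\le7\varepsilon\mu$, so $sqNB\le0.007\,\mu\log(1/u)$, which is strictly smaller. A certificate therefore exists with probability at least $1-e^{-2\varepsilon\mu/11}$.

By Chernoff's bound, $\mathbb P(|T|<5\varepsilon\mu)\le e^{-\varepsilon\mu/12}$. Outside this event, $N-|T|\le(1-\varepsilon)\mu$. Likewise, $\mathbb P(\mathrm{Bin}(n,\eta)<(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}$.

Each of the three failure probabilities is at most $e^{-\varepsilon^2\mu/2}$. So with probability at least $1-6e^{-\varepsilon^2\mu/2}$, every $\theta$ with $\sum_i\psi(m_i(\theta))\le u\mu$ has $R(\theta)>B$. This includes every $\theta$ with $\mathcal L_S(\theta)\le u\eta$, and Lemma 2 completes the proof. ∎

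**Proof of Theorem 7.** Margins and $R$ are positively homogeneous in $\theta$. It therefore suffices to rule out a $\theta$ with all margins at least $1$ and $R(\theta)\le B:=c/\delta$.

Choose $\tau\in(0,1)$ with $2c(1+\tau)<(1-\tau)^2/2$. Apply Proposition 3 with

$$
\varphi(t)=\mathbf 1\{t<1\},\quad U=0,\quad s=1+\tau,\quad q=\frac{2\delta}{1+2\delta},\quad N=\lfloor(1+2\delta-\tau\delta)\mu\rfloor .
$$

Then $sqNB\le2c(1+\tau)\mu$. Also, the mean of $N-|T|$ is at most $(1-\frac{\tau\delta}{1+2\delta})\mu$. By Chebyshev's inequality, the binomial term in Proposition 3 tends to zero.

Apply Lemma 4 with $D=(1-\tau)\delta\mu-1$ and $M=1+\mu$. In (2), take $a_0=D$ and $b_0=(1-\tau)D(1-q)/q$. The bound becomes $e^{-Dg(q')}$, where

$$
g(q')=\log\frac{q'}q-(1-\tau)\frac{1-q}q\log\frac{1-q}{1-q'} .
$$

Since $g(q)=0$ and $g'(q)=\tau/q>0$, some $q'>q$ depending only on $\delta$ and $\tau$ has $g(q')>0$.

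If $b_M=0$, then $a\ge D$. Thus, with probability tending to one, either $b_M\ge1$ or $b>b_0$. In both cases,

$$
\sum_{i\notin T}|v_i|\ge\frac{(1-\tau)^2\mu}2-\frac1{2\delta}.
$$

For large $\mu$ this exceeds $sqNB$, so $v$ is a certificate. ∎

### A.4 Tightness

We use the following form of the theorem of Gordon (1988). Let $Z$ be a $d\times g$ standard Gaussian matrix, and let $A$ be a closed subset of the unit sphere of $\mathbb R^g$. With probability at least $1-e^{-t^2/2}$,

$$
\min_{\lambda\in A}\|Z\lambda\|_2\ge\sqrt{d-1}-\mathbb E\max_{\lambda\in A}\langle G,\lambda\rangle-t,\qquad G\sim\mathcal N(0,I_g).
$$

When $A$ consists of the non-negative unit vectors, the expectation is at most $\mathbb E\|G_+\|_2\le\sqrt{g/2}$.

**Proof of Theorem 8.** Put $\xi=\varepsilon/64$. Let $\zeta=0$ if $\delta\ge8u$, and $\zeta=u/8$ otherwise. In both cases $\delta+\zeta\ge\xi$. By enlarging $C$, we may assume $\xi^2\mu\ge12$.

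Write $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^{p-1}$. There are three types of input.

| Type | Probability | Label | Logits |
|---|---|---|---|
| clean | $1-2\eta$ | $1$ | $(0,-\theta_0,\dots,-\theta_0)$ |
| blank | $2\eta\zeta$ | uniform on $\{1,2\}$ | $(0,0,-\theta_0,\dots,-\theta_0)$ |
| Gaussian | $2\eta(1-\zeta)$ | uniform on $\{1,2\}$ | $(\langle\theta',z\rangle,0,-\theta_0,\dots,-\theta_0)$ |

Here $z\sim\mathcal N(0,I_{p-1})$ is independent of the label. The Bayes error is $\eta$. As $\theta_0\to\infty$, the losses of the three types decrease to $0$, $\log2$ and $\psi(\sigma\langle\theta',z\rangle)$, where $\sigma=\pm1$ encodes the label. It suffices to prove both bounds with strict slack in this limit.

*Counting the types.* By Chernoff's bound, with probability at least $1-2e^{-c\varepsilon^2\mu}$ there are at most $u\mu/2$ blank samples, and the number $g$ of Gaussian samples is at most $2\mu(1-\zeta+\xi/2)\le4\mu$. For the blank samples, note that either $\zeta=0$ or $u=\varepsilon/8$. Condition on such an outcome. If $g=0$, take $\theta'=0$, so suppose $g\ge1$.

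*The margin.* We have $p-2-g/2\ge\xi\mu/2-2\ge\xi\mu/3$ and $\sqrt{p-2}+\sqrt{g/2}\le3\sqrt\mu$. Therefore

$$
\sqrt{p-2}-\sqrt{g/2}\ge\xi\sqrt\mu/9 .
$$

Apply Gordon's theorem with $t=\xi\sqrt\mu/18$ to the matrix $Z$ with columns $\sigma_iz_i$. With probability at least $1-e^{-t^2/2}$, every probability vector $\lambda$ satisfies

$$
\|Z\lambda\|_2\ge t\|\lambda\|_2\ge t/\sqrt g\ge\xi/36 .
$$

Let $e$ be the unit vector in the direction of the point of the convex hull of the columns that is nearest to the origin. Then $\sigma_i\langle e,z_i\rangle\ge\xi/36$ for every Gaussian sample.

*The losses.* Set $\theta'=(36/\xi)\log(8/u)\,e$. Each Gaussian sample has limiting loss at most $u/8$. The total limiting training loss is thus at most

$$
\frac{gu}8+\frac{u\mu}2\log2\le0.85\,u\mu .
$$

The limiting population risk is at most $2\eta(\log2+\|\theta'\|_2)$, which is less than $C\eta\log(1/u)/\varepsilon$ for a large absolute constant $C$. ∎

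**Proof of Corollary 9.** Let $r_i\ge1/2$ be the predicted probability of $y_i$, so that $\ell_i=-\log r_i$. Since $r_i^2\le\|\hat\pi_i\|_2^2\le r_i$, both $\ell_i$ and $1-\|\hat\pi_i\|_2^2$ lie between $1-r_i$ and $2(1-r_i)$. Hence every interpolating $\theta$ satisfies

$$
h(\theta)/2\le\mathcal L_S(\theta)/\eta\le2h(\theta).
$$

Part (i) follows from Theorem 6 with $u=2h$ and $\varepsilon=\delta$. For part (ii), use the construction of Theorem 8 with $u=h/2$. It has no blank samples, so its parameter interpolates once $\theta_0$ is large. ∎

### A.5 Arbitrary thresholds

**Proof of Theorem 10.** Let $B$ be the claimed lower bound. Let $\mathcal E$ be the event that some $\theta$ has $\mathcal L_S(\theta)\le w$ and $\mathcal L(\theta)\le B$.

Draw a $q$-random $T\subseteq[N]$ with $q=2\varepsilon$, independently of $S$. Build a pool of $N$ samples as follows. The positions in $T$ receive fresh samples. The other positions receive the samples of $S$ in order, followed by fresh samples if needed. The pool is i.i.d. and independent of $T$. From now on, indices refer to the pool. Define

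$$
\Lambda=\Big\{(v_{ik})_{i\in[N],\,k\ne y_i}\ge0:\ \sum_{i,k}v_{ik}\big(\Phi_{y_i}(x_i)-\Phi_k(x_i)\big)=0\Big\}.
$$

With probability at least $1-\beta$, deleting fewer than $\rho N$ samples never leaves a set on which some $\theta$ has all margins positive. By Gordan's theorem of the alternative, each such remaining set supports a non-zero element of $\Lambda$. So $\Lambda$ is $\rho N$-rich.

Apply Lemma 5 with $D=\rho N$ and $U=wn\le D/16$. Let $\mathcal G$ be the event that its conclusion holds and that $|T|\ge\varepsilon n$. Using Chernoff's bound for $|T|$,

$$
\mathbb P(\mathcal G^c)\le\beta+e^{-\rho n/11}+e^{-\varepsilon n/4}.
$$

For all $v\in\Lambda$ and all $\theta$,

$$
\sum_i|v_i|\,m_i(\theta)\le\sum_{i,k}v_{ik}\big(f_\theta(x_i)_{y_i}-f_\theta(x_i)_k\big)=0 .
$$

On $\mathcal G$, every sample outside $T$ belongs to $S$. Hence, with the vector $v$ from Lemma 5, each $\theta$ with $\mathcal L_S(\theta)\le w$ satisfies

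$$
\sum_{j\in T}\ell_j(\theta)\ge-\sum_{j\in T}|v_j|m_j(\theta)\ge\sum_{i\notin T}|v_i|m_i(\theta)\ge\frac{\rho N}{20\varepsilon}\log\frac\rho{32\varepsilon w}>2qNB .
$$

On the other hand, fix a training set in $\mathcal E$ and a witness $\theta$. By Markov's inequality, $\sum_{j\in T}\ell_j(\theta)\le2qNB$ with conditional probability at least $1/2$. Therefore $\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal G^c)$, which is the claim. ∎
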